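# The Sample Complexity of Efficient Recovery for One-hidden-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Gaussian samples an efficient algorithm needs to recover a one-hidden-layer neural network (1NN) with $k$ hidden nodes in dimension $d\ge k$. The answer is governed by two integers: the first orders $j_2\ge2$ and $j_3\ge3$ at which the activation has a nonzero Hermite coefficient. Let
$$n^*=dk\cdot\min\{k,\sqrt d\}^{\,j_2-2}+k^{1+j_3/2}.$$
For every non-affine monotone activation whose derivative grows at most linearly, we give a polynomial-time recovery algorithm that uses $n^*\cdot\mathrm{poly}(\kappa,\log d)$ samples, where $\kappa$ is the condition number. It tolerates label noise as large as the signal, and without noise its sample size is logarithmic in the precision. We also prove a lower bound for low-degree polynomials in noisy labels that matches $n^*$ up to polylogarithmic factors. The threshold is $dk+k^3$ for ReLU, $dk+k^{5/2}$ for squared ReLU, and $dk\min\{k,\sqrt d\}$ for sigmoid and tanh. To our knowledge, these are the first bounds for these networks that match in both the dimension and the width.

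## 1 Introduction

Recovering a planted 1NN from Gaussian samples is a basic test of our understanding of neural network training. Zhong, Song, Jain, Bartlett and Dhillon [ZSJ+17] asked how many samples this takes. For smooth homogeneous activations, they showed that $d\log(1/\epsilon)\cdot\mathrm{poly}(k,\lambda(W),\log d)$ samples suffice. Here $\lambda(W)=\prod_i\sigma_i(W)/\sigma_k(W)^k$ can be exponential in $k$ even at constant condition number.

That bound is optimal in $d$ when $k$ is fixed, but it does not determine the cost of width. The network has about $dk$ parameters. Are $dk$ samples enough for an efficient algorithm, and does the answer depend on the activation?

We find that there are two separate costs. The first term of $n^*$ pays for the span of the weights, and the second for separating the weights inside that span.

| Activation | $(j_2,j_3)$ | Order of $n^*$ | $n^*\asymp dk$ when |
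|---|---|---|---|
| ReLU, leaky ReLU, softplus | $(2,4)$ | $dk+k^3$ | $k\lesssim d^{1/2}$ |
| squared ReLU | $(2,3)$ | $dk+k^{5/2}$ | $k\lesssim d^{2/3}$ |
| sigmoid, tanh, erf | $(3,3)$ | $\min\{dk^2,\ d^{3/2}k\}$ | $k\lesssim1$ |

The paper makes four contributions.

1. We give a local iteration that converges linearly with $\widetilde O(dk)$ samples per step and needs no smoothness (Theorem 4.2).
2. We give a tensor initialization that uses $\widetilde O(n^*)$ samples for arbitrary well-conditioned weights and output signs. It finds the hidden basis by operator scaling on a map estimated from pairs of samples (Theorem 5.1).
3. Together these give global recovery in polynomial time, with polynomial dependence on the condition number (Theorem 6.1).
4. We show that, below $n^*$, low-degree predictors do essentially no better than a predictor that ignores the labels (Theorem 7.1). For all activations in the table, this holds with Gaussian label noise.

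## 2 Related Work

We group earlier results into three directions.

### 2.1 Recovery Guarantees

Janzamin et al. [JSA15] gave tensor-based recovery guarantees for 1NNs. [ZSJ+17] obtained linear dependence on $d$ by first estimating the span, then decomposing a reduced tensor, and then refining locally. We keep this outline and their indices $j_2,j_3$. Local convergence for ReLU was proved in [ZYWG19].

The algorithms of [GLM18, BJW19, ATV21] use a number of samples polynomial in $d$, $k$ and the conditioning, without matching lower bounds. Recently, [DDWZ26, Zhe26] learned positive combinations of ReLUs in polynomial time with no conditioning assumption. Our question is the exponent of the polynomial.

### 2.2 Sample Thresholds

For a fixed number of relevant directions, sharp exponents of $d$ are given in [DPLB24, DLB25]. For growing width, [OSSW24] consider nearly orthogonal weights and activations whose first nonconstant Hermite term has order $p>2$. They obtain $\widetilde O(kd^{p-1})$ samples by gradient descent, and a correlational query bound corresponding to $kd^{p/2}$. See also [RNWL25]. Monotone activations have $p=1$ and fall outside that setting.

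Statistical physics predicts hard phases for wide networks [AMB+18, BCN+25]. Hardness for $k\gg d^{3/2}$ is linked to tensor decomposition in [MM19].

### 2.3 Tensor and Low-degree Methods

Multiplying two copies of a noisy tensor is a standard device in tensor PCA and completion [HSS15, MS18]. Robust decomposition of orthogonal tensors is studied in [MSS16, SS17], and orthogonal tensor completion from $\widetilde O(kd^{3/2})$ entries in [PS17]. Whitening by a positive definite element of $\mathrm{span}\{w_iw_i^\top\}$ appears in [FVD21]. We find such an element by Gurvits's operator scaling [Gur04]. Using the linear term to reach higher-order terms is the staircase idea of [ABM22].

Our lower bound starts from the cumulant inequality of Schramm and Wein [SW22]. It requires dependent weights, because the linear and quadratic parts of the network are easy to learn and must be held fixed. We control the resulting cumulants with a saddle-point expansion [Dan54] and a product identity in the style of [LS59].

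**Roadmap.** Section 3 states the model. Sections 4 and 5 give the local iteration and the initialization, and Section 6 combines them. Section 7 gives the lower bound. The longer proofs are in the appendices.

## 3 Problem Formulation

We observe independent samples $(x,y)$ with
$$x\sim\mathcal N(0,I_d),\qquad \mathbb E[y\mid x]=f(x)=\sum_{i=1}^k v_i\,\phi(w_i^\top x),\qquad 2\le k\le d.\tag{1}$$
The columns $w_i$ of $W$ are unit vectors, which is no restriction for homogeneous $\phi$. We are given $\phi$, $k$ and a number $\kappa\ge2$ such that the singular values of $W$ and the numbers $|v_i|$ lie in $[1/\kappa,\kappa]$.

The noise may depend on $x$. We assume $\|y-f(x)\|_q\le q\sigma$ for all $q\ge2$, where $0\le\sigma\le\kappa\sqrt k$. For comparison, $f(x)$ has standard deviation of order $\sqrt k$ when $\kappa$ is constant.

Let $c_r=\mathbb E[\phi(z)\mathrm{He}_r(z)]$ for $z\sim\mathcal N(0,1)$, where $\mathrm{He}_r$ is the monic Hermite polynomial. The activation is fixed and has the following two properties.

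**Property 3.1.** $\phi$ is locally Lipschitz, and $|\phi'(z)|\le L(1+|z|)$ for a constant $L$.

**Property 3.2.** $c_1\ne0$, and $\phi$ is not a polynomial of degree at most two.

Define $j_2=\min\{r\ge2:c_r\ne0\}$, $j_3=\min\{r\ge3:c_r\neq0\}$ and
$$n^*=dk\cdot\min\{k,\sqrt d\}^{\,j_2-2}+k^{1+j_3/2}.$$

**Remark 3.3.** Since $c_1=\mathbb E\phi'$, every non-affine monotone activation with Property 3.1 has Property 3.2. The table follows by integration by parts. For ReLU, $(c_2,c_3,c_4)=(1,0,-1)/\sqrt{2\pi}$, and leaky ReLU has a multiple of this. For squared ReLU, $(c_2,c_3)=(1,2/\sqrt{2\pi})$. If $\phi'$ is even and strictly decreasing in $|z|$, then $c_2=0$ and $c_3=\mathrm{Cov}(\phi'(z),z^2)<0$. The same argument applied to $\phi''>0$ handles softplus.

**Conventions.** The letter $K$ denotes a quantity $C(\kappa\log d)^C$, where $C$ depends only on $\phi$ and may change from line to line. "With high probability" means with probability $1-(\kappa d)^{-A}$, for any desired constant $A$, on which $C$ may also depend. A *batch* is a fresh set of samples. Time is counted in real arithmetic operations.

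Let $H_r(x)$ be the Hermite tensor of order $r$. All our statistics estimate the moments
$$T_r=\mathbb E[yH_r(x)]=c_r\sum_i v_iw_i^{\otimes r}.\tag{2}$$

## 4 Local Linear Convergence

Split $\phi(z)-c_0-c_1z$ into its even and odd parts. For each nonzero part, pick an index $r\ge2$ of that parity with $c_r\ne0$, and call the part $\phi_r$. Let $\mathcal R$ be the set of these one or two indices, chosen to contain $\ell:=j_3$.

We allow the $w_i$ to be permuted and replaced by $s_iw_i$ with $s_i=\pm1$. After this relabeling, with $a_{r,i}=v_is_i^r$,
$$f(x)=T_0+T_1^\top x+\sum_{r\in\mathcal R}\sum_i a_{r,i}\,\phi_r(w_i^\top x).\tag{3}$$
An *estimate* $\hat f$ has the same form, with unit vectors $\hat w_i$. Its error is
$$\mathrm{err}(\hat f)=\max\big\{\|\hat W-W\|,\ \|\hat a-a\|_\infty,\ |\hat T_0-T_0|,\ \|\hat T_1-T_1\|\big\}.$$

**Definition 4.1.** A matrix $U\in\mathbb R^{d\times k}$ is *$(K_0,\delta)$-dual* if $\|U\|\le K_0$ and, after relabeling, $W^\top U=\Delta+E$. Here $\Delta$ is diagonal with entries at least $1/K_0$, and $E$ has zero diagonal and columns of norm at most $\delta$.

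One step of the iteration takes $U=[u_1,\dots,u_k]$, a current function $\hat f$, and a batch of size $b$. It uses $\hat f$ as a control variate:
$$\hat T_r=\mathbb E[\hat fH_r]+\frac1b\sum_{(x,y)}(y-\hat f(x))H_r(x).$$
The first term is explicit, as in (2). The new estimate has affine part $(\hat T_0,\hat T_1)$ and
$$\hat w_i\ \propto\ \hat T_\ell(u_i,\dots,u_i,\cdot),\qquad \hat a_{r,i}=\frac{\hat T_r(u_i,\dots,u_i)}{c_r\langle\hat w_i,u_i\rangle^r}.\tag{4}$$
We normalize $\hat w_i$ to a unit vector with $\langle\hat w_i,u_i\rangle>0$. The new dual matrix is $U=\hat W(\hat W^\top\hat W)^{-1}$.

**Theorem 4.2 (Linear convergence).** For each $K_0=(\kappa\log d)^{O(1)}$ there is a $K$ with the following property. Start from a $(K_0,1/K)$-dual matrix, with $\hat f$ equal to the mean label of one batch. Use batches of size $b\ge Kdk$. Then, with high probability, after $1\le t\le(\kappa d)^{O(1)}$ steps,
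$$\mathrm{err}(\hat f)\le2^{-t}+K\sigma\sqrt{d/b},\qquad\|\hat f-f\|_2\le K\sqrt k\,\mathrm{err}(\hat f).$$

The proof is in Appendix C.

## 5 Tensor Methods for Initialization

### 5.1 Preliminary

In this section we subtract the mean label of one batch from all labels. This does not change $T_r$ for $r\ge1$.

Let $V\in\mathbb R^{d\times p}$ have orthonormal columns, and let $r\ge2$. Write $T$ for the $p\times p^{r-1}$ flattening of $T_r(V,\dots,V)$. Let $\hat T$ and $\hat T'$ be its empirical versions on two batches. For symmetric $X\in\mathbb R^{p\times p}$, define
$$\mathcal L(X)=T(X\otimes I_{p^{r-2}})T^\top,\qquad \hat{\mathcal L}(X)=\mathrm{sym}\big(\hat T(X\otimes I_{p^{r-2}})\hat T'^\top\big).\tag{5}$$

The spectral error of $\hat T$ is small at about $kp^{r-1}$ samples. In contrast, $\hat{\mathcal L}(X)$ is accurate for a fixed $X$ at about $kp^{r/2}$ samples. In the basis of the hidden weights, $\mathcal L$ is entrywise multiplication by a fixed matrix. We use this structure to find the basis with few rounds of calls to $\hat{\mathcal L}$.

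### 5.2 Algorithm

The algorithm has an internal accuracy $\delta$ and uses $R=K\log(1/\delta)$ rounds in each loop. Every round draws new batches. Put $g_k=1/(1+\sqrt{2\log k})$.

**Algorithm 1 (Initialization).**

1. *Span.* Compute $V\in\mathbb R^{d\times k}$ by Lemma D.2. From now on use (5) with this $V$ and $r=j_3$.
2. *Scaling.* Set $A=I$ and repeat $A\leftarrow\hat{\mathcal L}(A)^{-1}$ for $R$ rounds. Put $Z=(A^{1/2}\hat{\mathcal L}(A)A^{1/2})^{-1/4}A^{1/2}$.
3. *Diagonalization.* Draw $Kk$ independent matrices $X=\mathrm{sym}(G)$, where $G$ has i.i.d. standard Gaussian entries. For all of them in parallel, repeat $X\leftarrow Z\hat{\mathcal L}(Z^\top XZ)Z^\top$ for $R$ rounds. Keep the top eigenvector of each result whose top eigengap is at least $g_k/2$.
4. *Assembly.* Cluster the kept vectors up to sign, and choose representatives $\hat q_1,\dots,\hat q_k$. By convex programming, find $\hat Q$ with $\|\hat Q\|\le2$ whose $i$-th column is within $K\delta$ of $\hat q_i$. Return $U=VZ^\top\hat Q$.

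### 5.3 Theoretical Analysis

**Theorem 5.1.** There is $K_0=(\kappa\log d)^{O(1)}$ such that, for any target $\delta_0=(\kappa\log d)^{-O(1)}$, Algorithm 1 can be run with $Kn^*$ samples and in polynomial time so that it returns a $(K_0,\delta_0)$-dual matrix with high probability.

The proof is in Appendix D.

## 6 Global Convergence

The full algorithm runs Algorithm 1 on half of the samples. It divides the other half among the steps of (4).

**Theorem 6.1 (Global recovery).** Let $e^{-d}\le\epsilon\le1/2$. Given
$$n\ge K\big(n^*+dk\log(1/\epsilon)\big)$$
samples from (1), the algorithm runs in time $\mathrm{poly}(n)$. With high probability its output satisfies
$$\mathrm{err}(\hat f)\le\epsilon+K\sigma\sqrt{\frac{d\log(1/\epsilon)}n},\qquad\|\hat f-f\|_2\le K\sqrt k\,\mathrm{err}(\hat f).$$
If $\sigma=0$, it recovers every pair $(v_i,w_i)$ to accuracy $\epsilon$, up to a permutation. When $\phi-c_0$ is odd, this is also up to the flips $(v_i,w_i)\mapsto(-v_i,-w_i)$, which change $f$ only by a constant.

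*Proof.* The first claim combines Theorems 4.2 and 5.1. If $\sigma=0$, run to accuracy $\epsilon/(K\sqrt k)$. Then $U^\top\hat T_1/c_1$ gives every $v_is_i$ to accuracy $\epsilon/\kappa$. If $\mathcal R$ contains an even $r$, then $\hat a_{r,i}$ gives $v_i$, and hence $s_i$. Otherwise $\phi-c_0$ is odd. ∎

In particular, $Kn^*$ samples give prediction error $\|\hat f-f\|_2^2=o(k)$, even at the largest allowed noise level.

## 7 A Matching Lower Bound

Draw $W$ from a prior, and put $\bar f(x)=\mathbb E_Wf(x)$ and $g=f-\bar f$. Let $x_0$ be a fresh input. A *degree-$D$ predictor* is a polynomial $P$ of degree at most $D$ in $y_1,\dots,y_n$, whose coefficients are arbitrary functions of $x_0,\dots,x_n$. Polynomials of polylogarithmic degree are a standard proxy for efficient noise-tolerant algorithms [SW22].

We consider two kinds of labels.

* *Gaussian labels:* $y=f(x)+\mathcal N(0,\sigma^2)$, with $\sigma^2\ge k/D$.
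* *One-bit labels:* $y\in\{\bar f(x)\pm M\}$, with conditional mean $\bar f+\tilde g$. Here $M=D^5\sqrt k$, and $\tilde g$ is $g$ clipped to $[-M/2,M/2]$.

For our prior, clipping occurs with probability $e^{-\Omega(D^5)}$. Adding $g-\tilde g$ to a one-bit label gives an instance of (1). So Theorem 6.1 applies to one-bit labels too, with $\kappa=O(D^5)$.

**Theorem 7.1.** Fix $\phi$ and $A\ge1$. There are $C,c>0$ such that the following holds whenever
$$k\le d\le k^A,\qquad D\ge\max\{C,\log d\},\qquad k\ge D^C,\qquad n\le n^*/D^C.$$
There is a prior on networks with orthonormal weights and $v_i=1$ for which every degree-$D$ predictor satisfies
$$\mathbb E(P-f(x_0))^2\ \ge\ \mathbb E(\bar f(x_0)-f(x_0))^2-\sqrt k\ \ge\ ck.$$
This holds for one-bit labels and every $\phi$. It holds for Gaussian labels whenever $j_2\le3$ and $j_3\le4$.

The proof is in Appendix E. Taking $D=\mathrm{polylog}(d)$ matches Theorem 6.1 up to polylogarithmic factors. Taking $D$ to be a small power of $k$ shows that saving a polynomial factor in samples requires polynomial degree.

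**Remark 7.2.** Theorem 7.1 is unconditional for low-degree predictors. For general polynomial-time algorithms it is evidence, not a proof of hardness. It also uses label noise, although the Gaussian noise variance may be a vanishing fraction of the signal variance.

## 8 Conclusion

We have given an efficient algorithm and a matching low-degree lower bound for recovering well-conditioned 1NNs, at every polynomial scaling of the width $k\le d$. Common activations fall into three classes with different costs of width. It remains open whether exactly noiseless labels allow an efficient algorithm to go below $n^*$, and what the threshold is for $k>d$.

## References

[ABM22] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT 2022.

[AMB+18] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová. The committee machine: computational to statistical gaps in learning a two-layers neural network. NeurIPS 2018.

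[ATV21] P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209.

[BCN+25] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Statistical mechanics of extensive-width Bayesian neural networks near interpolation. 2025.

[BJW19] A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT 2019.

[CGT12] R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator. Information and Inference, 2012.

[Dan54] H. Daniels. Saddlepoint approximations in statistics. Ann. Math. Statist., 1954.

[DDWZ26] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[DLB25] A. Damian, J. Lee, J. Bruna. The generative leap. 2025.

[DPLB24] A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.

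[FVD21] M. Fornasier, J. Vybíral, I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. Information and Inference, 2021.

[GLM18] R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR 2018.

[Gur04] L. Gurvits. Classical complexity and quantum entanglement. JCSS, 2004.

[HSS15] S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT 2015.

[JSA15] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity. arXiv:1506.08473.

[LS59] V. Leonov, A. Shiryaev. On a method of calculation of semi-invariants. Theory Probab. Appl., 1959.

[MM19] M. Mondelli, A. Montanari. On the connection between learning two-layer neural networks and tensor decomposition. AISTATS 2019.

[MS18] A. Montanari, N. Sun. Spectral algorithms for tensor completion. CPAM, 2018.

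[MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.

[OSSW24] K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features. COLT 2024.

[PS17] A. Potechin, D. Steurer. Exact tensor completion with sum-of-squares. COLT 2017.

[RNWL25] Y. Ren, E. Nichani, D. Wu, J. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. 2025.

[SS17] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT 2017.

[SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.

[Zhe26] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[ZSJ+17] K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML 2017.

[ZYWG19] X. Zhang, Y. Yu, L. Wang, Q. Gu. Learning one-hidden-layer ReLU networks via gradient descent. AISTATS 2019.

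## A Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Entrywise products and powers are $A\circ B$ and $A^{\circ m}$, and $\mathrm{sym}(A)=(A+A^\top)/2$. A matrix term $O(\eta)$ is measured in spectral norm.

Appendices C and D use $(\kappa d)^{O(1)}$ high-probability events. We take their union bound without further comment.

## B Preliminaries

### B.1 Useful Facts

**Fact B.1 (Schur product theorem).** If $P\succeq0$ and $A\preceq B$, then $P\circ A\preceq P\circ B$. Hence, for $G\succeq0$, the eigenvalues of $P\circ G$ lie between $\lambda_{\min}(G)\min_iP_{ii}$ and $\lambda_{\max}(G)\max_iP_{ii}$. If $P$ has unit diagonal, then $X\mapsto P\circ X$ is a contraction on symmetric matrices in both spectral and Frobenius norm.

In particular, the matrix with columns $w_i^{\otimes m}$ has singular values in $[1/\kappa,\kappa]$ for every $m\ge1$.

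**Fact B.2 (Hypercontractivity).** A Gaussian polynomial $P$ of degree $r$, possibly vector-valued, satisfies $\|P\|_q\le(q-1)^{r/2}\|P\|_2$ for $q\ge2$.

**Fact B.3.** Let $\mathrm{rank}(M)\le k$ and $\|\hat M-M\|\le\eta$. If $P$ projects onto the top $k$ left singular vectors of $\hat M$, then $\|(I-P)M\|\le\sigma_{k+1}(\hat M)+\eta\le2\eta$.

### B.2 Matrix Concentration

**Lemma B.4.** Fix $r$. Let $h$ be a function of a sample with $\|h\|_2\le\omega$ and $\|h\|_q\le q\sqrt k\,\omega$ for all $q\ge2$. Let $N$ be the centered empirical mean of $hH_r(x)$ over $b\ge dk$ samples.

Let $\Phi$ be a fixed linear map from tensors to $p_1\times p_2$ matrices that does not increase Frobenius norm. Suppose $\min(p_1,p_2)\le d$ and $p_1+p_2\le d^{O(1)}$. Then, with high probability,
$$\|\Phi(N)\|\le K\omega\sqrt{(p_1+p_2)/b}.$$

*Proof.* Take $q=C\log(\kappa d)\ge4$. By dilation and symmetrization, the matrix moment inequality [CGT12, Theorem A.1] gives, for i.i.d. matrices $Y_i$ of this size,
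$$\Big(\mathbb E\Big\|\frac1b\sum_i(Y_i-\mathbb EY)\Big\|^q\Big)^{1/q}\le C\sqrt{q\mathsf v/b}+Cq\,b^{1/q-1}(\mathbb E\|Y\|^q)^{1/q},$$
where $\mathsf v=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$. Take $Y=hM$ with $M=\Phi(H_r(x))$.

Since $\mathbb E\langle H_r,B\rangle^2\le r!\|B\|_F^2$, every unit vector $a$ has $\mathbb E\|M^\top a\|^2\le r!\,p_2$. The same holds for the transpose with $p_1$. By interpolation,
$$\|h\|_{2q/(q-2)}\le\|h\|_2^{1-4/q}\|h\|_4^{4/q}\le C\omega.$$
Hölder's inequality and Fact B.2 now give $\mathsf v\le K\omega^2(p_1+p_2)$. They also give $(\mathbb E\|Y\|_F^q)^{1/q}\le K\omega\sqrt{kd(p_1+p_2)}$.

For $b\ge dk$ we have $b^{1/q}\sqrt{dk/b}\le C$. So both terms have the claimed size, and Markov's inequality finishes the proof. ∎

The Gaussian Poincaré inequality gives $\mathrm{Var}(f)\le\mathbb E\|\nabla f\|^2\le Kk$. The triangle inequality gives $\|y\|_q\le Kqk$. Thus the lemma applies to $h=y-\mathbb Ey$ with $\omega=K\sqrt k$. By the case $r=0$, it also applies when $\mathbb Ey$ is replaced by the mean of an earlier batch.

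## C Local Linear Convergence

**Lemma C.1.** If $e=\mathrm{err}(\hat f)\le1/K$, then $\|\hat f-f\|_2\le K\sqrt k\,e$ and $\|\hat f-f\|_q\le Kqk\,e$.

*Proof.* The second bound follows from Property 3.1 and the triangle inequality.

For the first, the affine parts differ by $O(e)$, so consider one $r\in\mathcal R$. Join the two parameter sets by a segment and normalize the columns along it. On this path $\dot w_i\perp w_i$ and $\|\dot W\|_F,\|\dot a\|\le K\sqrt k\,e$. The matrix $G=W^\top W$ has eigenvalues in $[1/K,K]$, so $|G_{il}|\le1-1/K$ for $i\ne l$.

Fix $m\ge2$ and differentiate $\sum_ia_iw_i^{\otimes m}$. The part containing $\dot a$ has squared norm at most $K\|\dot a\|^2$. The other part has squared norm
$$m\sum_{i,l}a_ia_lG_{il}^{m-1}\langle\dot w_i,\dot w_l\rangle+m(m-1)\sum_{i\ne l}a_ia_lG_{il}^{m-2}\langle\dot w_i,w_l\rangle\langle w_i,\dot w_l\rangle.$$
The first term is at most $Km\|\dot W\|_F^2$ by Fact B.1. The second is at most $Km\|W^\top\dot W\|_F^2$, because $(m-1)|G_{il}|^{m-2}\le K$.

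Summing the Hermite components gives $\|\hat f-f\|_2^2\le Kke^2(1+\sum_mmc_m^2/m!)$. The series equals $\mathbb E\phi'(z)^2<\infty$. ∎

**Proof of Theorem 4.2.** Suppose $W^\top U=\Delta+E$ as in Definition 4.1. Let the columns of $E$ have norm at most $e_1$, and let $\|E\|\le e_2$, where $e_1\le e_2\le K$. Then
$$\big[T_\ell(u_i,\dots,u_i,\cdot)\big]_{i\le k}=c_\ell W\,\mathrm{diag}(a_\ell)\big(\Delta^{\ell-1}+E^{\circ(\ell-1)}\big).$$
Since $\ell\ge3$, the absolute column sums of $E^{\circ(\ell-1)}$ are at most $Ke_1^2$, and its absolute row sums are at most $Ke_2^2$. Its spectral norm is therefore at most $Ke_1e_2$. Similarly, for $r\in\mathcal R$,
$$T_r(u_i,\dots,u_i)=c_ra_{r,i}\Delta_{ii}^r+O(Ke_1^2).$$

Apply Lemma B.4 with $h=y-\hat f$. The matrix with columns $u_i^{\otimes(\ell-1)}$ has norm at most $K$. Hence the sampling errors in both displays, and in $\hat T_0$ and $\hat T_1$, are at most $K\omega\sqrt{d/b}$. After the normalizations in (4), the new error is
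$$e'\le Ke_1e_2+K\omega\sqrt{d/b},$$
provided the right side is at most a sufficiently small $1/K$.

In the first step, $e_2=K$ and $\omega=K\sqrt k$, while $e_1$ and $dk/b$ are as small as we require. So $e'$ is below any prescribed $1/K$.

In later steps $\hat W^\top U=I$, so we may take $e_1=e_2=Ke$. Lemma C.1 allows $\omega=2\sigma+K\sqrt k\,e$. Thus
$$e'\le\big(Ke+K\sqrt{dk/b}\big)e+K\sigma\sqrt{d/b}\le e/2+K\sigma\sqrt{d/b}.$$
Since $\sigma\le\kappa\sqrt k$, the error stays in the required range. Iterating proves the theorem. ∎

## D Tensor Methods

Throughout, $\delta$ is a sufficiently small inverse polynomial in $\kappa\log d$. Each batch has size $b=Kn^*\delta^{-C}$, with $C$ large. Powers of $\log(1/\delta)$ are absorbed in $K$, which does not prevent us from making $K\delta$ small.

### D.1 Error Bound for the Paired Moment

**Lemma D.1.** Suppose $b\ge dk$ and $b\ge Kkp^{r/2}/\delta^2$. For fixed symmetric $X,Y$, the error $E=\hat{\mathcal L}(X)-\mathcal L(X)$ satisfies, with high probability,
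$$\|E\|\le\delta\|X\|,\qquad|\langle E,Y\rangle|\le\delta\|X\|\|Y\|_F/\sqrt p.$$

*Proof.* Put $\mathcal X=X\otimes I$. Before symmetrization, the error is
$$(\hat T-T)\mathcal X\hat T'^\top+T\mathcal X(\hat T'-T)^\top.$$
Fact B.1 gives $\|T\|\le K$. Lemma B.4 then gives $\|\hat T'\|\le K(1+\sqrt{kp^{r-1}/b})$.

Condition on $\hat T'$ in the first term, and apply Lemma B.4 to each term with $p_1=p_2=p$. This yields
$$\|E\|\le K\|X\|\sqrt{kp/b}\,\big(1+\sqrt{kp^{r-1}/b}\big)=K\|X\|\big(\sqrt{kp/b}+kp^{r/2}/b\big).$$
For $\langle E,Y\rangle$ we apply the lemma with $p_1=p_2=1$, which saves a factor $\sqrt p$. ∎

### D.2 Estimating the Span of the Weights

**Lemma D.2.** Using $K$ batches, one can compute $V\in\mathbb R^{d\times k}$ with orthonormal columns such that $\|(I-VV^\top)W\|\le K\delta$ with high probability.

*Proof.* By Fact B.3, it suffices to estimate, within $K\delta$, a matrix that has column space $\mathrm{span}(W)$ and $k$-th singular value at least $1/K$.

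Put $j=j_2$ and $\lambda_i=c_jv_i$. Let $T$ be the $d\times d^{j-1}$ flattening of $T_j$. By Fact B.1, the $k$ nonzero eigenvalues of $TT^\top$ lie in $[1/K_1,K_1]$, for a known $K_1=\kappa^{O(1)}$.

If $j=2$ or $k\ge\sqrt d$, then $n^*\ge kd^{j/2}$. Lemma D.1 with $p=d$ and $X=I$ estimates $TT^\top$, and we are done.

Now let $j\ge3$ and $k<\sqrt d$, so that $n^*\ge dk^{j-1}$. We will approximately solve $TX=T_1$, whose solutions correlate with every $w_i$.

*(I) Multiplying by $T^\top$.* Fix a vector $a$, scaled so that $\|a\|=\sqrt k$, and put $\alpha=W^\top a$. By Lemma B.4, one batch estimates
$$M(a):=T_j(a,\dots,a,\cdot,\cdot)=W\,\mathrm{diag}(\lambda_i\alpha_i^{j-2})\,W^\top$$
with error $K\sqrt{dk^{j-1}/b}$. Let $P$ project onto the top $k$ left singular vectors of the estimate.

Apply Fact B.3 and multiply by the $i$-th column of $W(W^\top W)^{-1}$. For our choice of $b$, this gives $|\alpha_i|^{j-2}\|(I-P)w_i\|\le\delta^{j-2}$. Since $\|(I-P)w_i\|\le1$, we get
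$$|\alpha_i|\,\|(I-P)w_i\|\le\delta.$$

Now $T^\top a=\sum_i\lambda_i\alpha_iw_i^{\otimes(j-1)}$. By Fact B.1, applying $I-P$ to any one mode leaves a tensor of norm at most $K\delta\sqrt k$. So $P^{\otimes(j-1)}T^\top a$ is within $K\delta\|a\|$ of $T^\top a$.

This projected vector lies in a known space of dimension $k^{j-1}$. A second batch estimates it with error $K\|a\|\sqrt{k^j/b}\le\delta\|a\|$. By rescaling, for any given $a$ we obtain a vector $\mathrm{Adj}(a)$ with
$$\|\mathrm{Adj}(a)-T^\top a\|\le K\delta\|a\|.$$

*(II) Solving the system.* Start from $X_0=0$. With new batches at each step, set
$$a_t=\hat T_1-\hat TX_t,\qquad X_{t+1}=X_t+K_1^{-1}\mathrm{Adj}(a_t).$$
The true residual $r_t=T_1-TX_t$ lies in $\mathrm{span}(W)$, and $\|r_0\|\le K\sqrt k$. Since $b\ge Kdk^2/\delta^2$, Lemma B.4 gives
$$\|a_t-r_t\|\le\delta(1+\|X_t\|/\sqrt k).$$
By induction over $t\le R$, we have $\|r_t\|\le\|r_0\|+1$, $\|X_t\|\le tK\sqrt k$, and
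$$\|r_{t+1}\|\le(1-K_1^{-2}+K\delta)\|r_t\|+K\delta.$$
Hence $X=X_R$ satisfies $\|X\|\le K\sqrt k$ and $\|r_R\|\le K\delta$.

The coefficient of $w_i$ in $r_R$ is $v_i(c_1-c_j\langle X,w_i^{\otimes(j-1)}\rangle)$. Since $c_1\ne0$, it follows that $|\langle X,w_i^{\otimes(j-1)}\rangle|\ge1/K$ for every $i$.

*(III) Reading off the span.* View $X$ as a $d\times d^{j-2}$ matrix, so that $\|X^\top w_i\|\ge1/K$. Draw $C\log(\kappa d)$ vectors $a_s=Xg_s$ with $g_s$ standard Gaussian. With high probability $\|a_s\|\le K\sqrt k$ for all $s$, and each $i$ has some $s$ with $|w_i^\top a_s|\ge1/K$.

Let $\gamma_s$ have entries $\lambda_i(w_i^\top a_s)^{j-2}$. By Fact B.1,
$$\sum_sM(a_s)^2=W\Big[\Big(\sum_s\gamma_s\gamma_s^\top\Big)\circ W^\top W\Big]W^\top\succeq WW^\top/K.$$
So the block matrix $[M(a_1),M(a_2),\dots]$ has the required properties. One more batch estimates it within $K\delta$. ∎

### D.3 Operator Scaling

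By Lemma D.2, $B_0=V^\top W$ has singular values in $[1/(2\kappa),\kappa]$. Put
$$\Gamma_0=c_\ell^2\,(vv^\top)\circ(B_0^\top B_0)^{\circ(\ell-2)}.$$
Expanding (5) gives $\mathcal L(X)=B_0[\Gamma_0\circ(B_0^\top XB_0)]B_0^\top$. Since $\ell\ge3$, Fact B.1 shows that $\Gamma_0$ has eigenvalues in $[1/K,K]$.

Multiply column $i$ of $B_0$ by $(\Gamma_0)_{ii}^{1/4}$ to obtain $B$. Rescale $\Gamma_0$ to unit diagonal to obtain $\Gamma$. Then
$$\mathcal L(X)=B\big[\Gamma\circ(B^\top XB)\big]B^\top,\qquad\Gamma=\gamma I+(1-\gamma)\Gamma'.\tag{6}$$
Here $1/K\le\gamma\le1/2$, the matrix $\Gamma'\succeq0$ has unit diagonal, and $B$ has singular values in $[1/K,K]$.

**Lemma D.3.** With high probability, Step 2 returns $Z$ with $\|ZB-Q\|\le K\delta$ for an orthogonal matrix $Q$.

*Proof.* Put $G_t=B^\top A_tB$. By (6) and Lemma D.1,
$$G_{t+1}=(\Gamma\circ G_t+E_t)^{-1},\qquad\|E_t\|\le K\delta\|G_t\|.$$
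Without $E_t$, this map preserves every spectral interval $[1/K_1,K_1]$. Choose $K_1$ so that this interval contains the spectrum of $G_0$. For small $\delta$, all $R$ iterates then have spectrum in $[1/(2K_1),2K_1]$.

Let $\tau_t$ be the least $\tau$ such that $\Delta\preceq G_t\preceq(1+\tau)\Delta$ for some positive diagonal $\Delta$. For this $\Delta$, put
$$\Delta'=\gamma\,\mathrm{diag}(G_t)+(1-\gamma)\Delta\succeq\Delta.$$
By (6) and Fact B.1,
$$\Delta'\preceq\Gamma\circ G_t\preceq\Delta'+(1-\gamma)\tau_t\Delta\preceq\big(1+(1-\gamma)\tau_t\big)\Delta'.$$
Inversion preserves the ratio in such a sandwich. Hence $\tau_{t+1}\le(1-\gamma)\tau_t+K\delta$. It follows that $G_R=\Delta+O(K\delta)$ for a diagonal $\Delta$ with entries in $[1/K,K]$.

Write the polar decomposition as $A^{1/2}B=QG_R^{1/2}$. Fixed matrix powers are $K$-Lipschitz on matrices with spectrum in $[1/K,K]$. Therefore
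$$A^{1/2}B=Q\Delta^{1/2}+O(K\delta),\qquad A^{1/2}\hat{\mathcal L}(A)A^{1/2}=Q\Delta^2Q^\top+O(K\delta).$$
Substituting into the definition of $Z$ proves the lemma. ∎

### D.4 Extracting the Hidden Basis

Let $q_i$ be the columns of $Q$. The diagonal of a Gaussian matrix in this basis is smaller than its spectral norm by a factor of about $\sqrt k$. The second bound in Lemma D.1 lets us preserve this small diagonal while removing the rest.

**Lemma D.4.** With high probability, each run of Step 3 satisfies
$$\Big\|X_R-\sum_i(q_i^\top X_0q_i)\,q_iq_i^\top\Big\|\le K\delta.$$

*Proof.* Condition on Steps 1 and 2 and work in the basis $Q$. This does not change the law of $X_0$.

The map $\mathcal M(X)=Z\mathcal L(Z^\top XZ)Z^\top$ is self-adjoint. By (6) and Lemma D.3, it is within $K\delta$ of $X\mapsto\Gamma\circ X$, as an operator for both the spectral and the Frobenius norm.

Write $X_{t+1}=\mathcal M(X_t)+E_t$. Lemma D.1 gives $\|E_t\|\le K\delta\|X_t\|$. Consequently $\|X_t\|\le2\|X_0\|\le K\sqrt k$ for $t\le R$.

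*Diagonal entries.* Fix $i$ and put $Y_t=\mathcal M^t(e_ie_i^\top)$. These matrices do not depend on $X_0$ or on the batches of Step 3. Since $\Gamma_{ii}=1$, they satisfy $\|Y_t-e_ie_i^\top\|_F\le K\delta$. We have
$$(X_t)_{ii}-(X_0)_{ii}=\langle X_0,Y_t-e_ie_i^\top\rangle+\sum_{s<t}\langle E_s,Y_{t-1-s}\rangle.$$
The first term is Gaussian with standard deviation at most $K\delta$. By Lemma D.1, each other term is at most $K\delta\|X_s\|/\sqrt k\le K\delta$. So every diagonal entry stays within $K\delta$ of its initial value, and in particular is at most $K$ in magnitude.

*Off-diagonal entries.* Let $o_t$ be the spectral norm of the off-diagonal part of $X_t$. By (6), multiplication by $\Gamma$ contracts matrices with zero diagonal by $1-\gamma$. Hence
$$o_{t+1}\le(1-\gamma)o_t+K\delta(o_t+K),$$
which gives $o_R\le K\delta$. ∎

### D.5 Main Result for Tensor Methods

**Proof of Theorem 5.1.** By Lemma D.4 and the Davis–Kahan theorem, every kept vector is within $K\delta$ of some $\pm q_i$.

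We next show that every $i$ occurs. The numbers $q_i^\top X_0q_i$ are i.i.d. standard Gaussians. Choose $a\in[0,\sqrt{2\log k}]$ with upper Gaussian tail $1/k$. The Gaussian hazard rate at $t\ge0$ is at most $t+1$, so the tail at $a+g_k$ is at least $e^{-2}/k$.

Thus, with probability at least $e^{-3}/k$, entry $i$ exceeds $a+g_k$ and all others are at most $a$. The $Kk$ runs therefore cover all $i$ with high probability.

The matrix $Q$, with its columns permuted and signed, is feasible in Step 4 with slack. So each column of $\hat Q$ is within $K\delta$ of the corresponding $\pm q_i$. Finally,
$$W^\top U=\mathrm{diag}\big((\Gamma_0)_{ii}^{-1/4}\big)\,(ZB)^\top\hat Q.$$
Hence $U$ is $(K_0,K\delta)$-dual, with $K_0$ independent of $\delta$. We used $O(R)$ batches, and all tensors have fixed order, so the sample and time bounds follow. ∎

## E The Lower Bound

In this appendix, constants depend only on $\phi$ and $A$. The constant in the hypotheses of Theorem 7.1 is chosen last.

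### E.1 Main Result for the Lower Bound

**The prior.** If the first term of $n^*$ is the larger, put $j=j_2$. Otherwise put $j=j_3$ and confine the weights to the first $k$ coordinates. In that case the other coordinates play no role below, so we replace $d$ by $k$. In both cases the larger term of $n^*$ is
$$n_0=dk\min\{k,\sqrt d\}^{j-2}\ \ge\ k^{5/2}.$$
If $j_2\le3$ and $j_3\le4$, then also $n_0\le dk^2$.

Fix a unit vector $\theta\in\mathbb R^d$. Draw $W$ uniformly subject to
$$W^\top W=I,\qquad\sum_iw_i=\sqrt k\,\theta.$$
The constant and linear Hermite components of $f$ do not depend on $W$. When $d=k$, neither does the quadratic component. Thus $g=f-\bar f$ has no Hermite component of degree below $j$.

**The cumulants.** Let $m=(m_1,\dots,m_s)$ be positive integers with sum $p$. Let $\mathcal K_m(x_1,\dots,x_s)$ be the joint cumulant, over $W$, of the list that contains $m_a$ copies of $g(x_a)$ for each $a$. Define
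$$\beta_1=\sqrt{k/n_0},\qquad\beta_r=k^{1/4+3r/8}/\sqrt{n_0}\quad(r\ge2),\qquad B_m=k\prod_a\beta_{m_a}.$$
Since $n_0\ge k^{5/2}$, these numbers satisfy
$$k\beta_r\beta_{r'}\le\beta_{r+r'}\qquad(r,r'\ge1).\tag{7}$$

**Lemma E.1.** Let $s\ge2$ and $p\le D+1$. Suppose that all $m_a=1$, or that $n_0\le dk^2$. Then, over independent Gaussian inputs, $\|\mathcal K_m\|_2\le D^{Cp}B_m$.

We prove this lemma in Section E.3, after an expansion in Section E.2.

**Proof of Theorem 7.1.** We use [SW22, Theorems 2.2 and 2.7]. Let $\tau$ be a scalar and $S\in\mathbb R^n$ a signal, jointly distributed with finite moments. Let $\mathsf c_\alpha$ be the joint cumulant of $\tau$ and $\alpha_a$ copies of each $S_a$. Every degree-$D$ polynomial $P$ of the observations satisfies $\mathbb E(P-\tau)^2\ge\mathbb E\tau^2-\Sigma$, where:

* for observations $S+\mathcal N(0,I_n)$, one may take $\Sigma=\sum_{|\alpha|\le D}\mathsf c_\alpha^2/\alpha!$;
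* for conditionally independent bits with means $S_a\in[1/4,3/4]$, one may take $\Sigma=\sum_{\alpha\in\{0,1\}^n,\,|\alpha|\le D}16^{|\alpha|}\mathsf c_\alpha^2$.

Apply this conditionally on all inputs, with $\tau=g(x_0)$. The term $\alpha=0$ vanishes.

*Gaussian labels.* Take $S_a=g(x_a)/\sigma$. Lemma E.1 and $\sigma^2\ge k/D$ give
$$\mathbb E\Sigma\le k^2\beta_1^2\Big[\Big(1+\sum_{r\ge1}D^{Cr}\beta_r^2k^{-r}\Big)^n-1\Big].$$
Here $\beta_1^2/k=1/n_0$, and $\beta_r^2k^{-r}=k^{-(r-2)/4}/n_0$ for $r\ge2$. So the inner sum is at most $D^{C}/n_0$, and the bracket is at most $1/2$. Since $k^2\beta_1^2=k^3/n_0\le\sqrt k$, we get $\mathbb E\Sigma\le\sqrt k/2$.

*One-bit labels.* Take $S_a=1/2+\tilde g(x_a)/(2M)$. The Gaussian $L^q$ Poincaré inequality gives $\|f-\mathbb E_xf\|_q\le C\sqrt q\,\|\nabla f\|_q\le Cq\sqrt k$. By Jensen's inequality, $\|g\|_q\le Cq\sqrt k$ as well.

Hence clipping has probability at most $e^{-cD^5}$, and $\|g-\tilde g\|_{2D+2}\le e^{-c'D^4}$. By the moment formula for cumulants and Hölder's inequality, replacing $\tilde g$ by $g$ changes each cumulant by at most $e^{-D^3}$ in $L^2$. There are only $e^{O(D^2)}$ terms, so this change is negligible. The preceding calculation now applies with only $r=1$.

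*The baseline error.* For independent copies $w,w'$ of a column of $W$, we have $\mathbb E|\langle w,w'\rangle|^\ell\le Ck^{-\ell/2}$, where $\ell=j_3\ge3$. The degree-$\ell$ Hermite component alone gives
$$\mathbb Eg^2\ge\frac{c_\ell^2}{\ell!}\big(k-k^2\,\mathbb E\langle w,w'\rangle^\ell\big)\ge\frac{c_\ell^2}{\ell!}(k-C\sqrt k).$$
This proves the theorem. ∎

### E.2 Cumulants Are Linear in the Width

With independent weights, every cumulant of $f$ would be a sum of $k$ terms. We show that a bound linear in $k$ survives our constraints.

Let $x_a^\perp$ be the part of $x_a$ orthogonal to $\theta$. Let $u$ list the variables
$$\nu_a=\theta^\top x_a/\sqrt k,\qquad\rho_{ab}=\langle x_a^\perp,x_b^\perp\rangle/d-\mathbf 1_{a=b}\quad(a\le b).$$
Write $|u|$ for the sum of their absolute values.

**Lemma E.2.** For $2\le p\le D+1$, there are coefficients with $|b_\alpha|\le kD^{C(p+|\alpha|)}$ such that
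$$\Big|\mathcal K_m-\sum_\alpha b_\alpha u^\alpha\Big|\le D^{Cp}e^{-\sqrt k}\qquad\text{whenever }|u|\le D^{-2C}.$$

*Proof.* *(I) An integral formula.* Complete $W$ uniformly to an orthonormal basis $w_1,\dots,w_d$. Put $z_i=(w_i^\top x_a)_{a\le s}\in\mathbb R^s$. These vectors are distributed as i.i.d. standard Gaussians conditioned on
$$\frac1k\sum_{i\le k}z_i=\nu,\qquad\frac1d\sum_{i\le d}(z_iz_i^\top-I)=\rho+\frac kd\nu\nu^\top.$$
Indeed, both laws are invariant on the same orbit of the subgroup of $O(d)$ that fixes $e_1+\dots+e_k$.

Let $S_1(z)=z$, and let $S_2(z)$ list the orthonormal Hermite polynomials of degree two. Together they have $N=O(D^2)$ entries. Write the constraints as $\sum_{i\le k}S_1(z_i)=k\zeta_1$ and $\sum_{i\le d}S_2(z_i)=d\zeta_2$. For $\eta=(\eta_1,\eta_2)$, define
$$\psi(t,\eta)=\mathbb E_z\exp\Big(\sum_at_a\phi(z_a)+\eta_1^\top S_1(z)+\eta_2^\top S_2(z)\Big),$$
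$$J(\eta)=\psi(t,\eta)^k\,\psi(0,(0,\eta_2))^{d-k}\,e^{-k\eta_1^\top\zeta_1-d\eta_2^\top\zeta_2},$$
where $z\sim\mathcal N(0,I_s)$ has coordinates $z_a$.

For small real $\zeta$ and small complex $t$, Fourier inversion gives
$$\mathbb E_We^{\sum_at_af(x_a)}=\frac{I(t,\zeta)}{I(0,\zeta)},\qquad I(t,\zeta)=\int_{\mathbb R^N}J(\eta+\mathrm i\xi)\,d\xi.\tag{8}$$
This holds for any small $\eta$. Integrability is checked in part (III).

*(II) The saddle point.* Since $|\phi(z)|\le C(1+z^2)$, the function $\log\psi$ is holomorphic on a ball of radius $D^{-C}$, with its first three derivatives bounded by $D^C$. At the origin its $\eta$-gradient is zero and its $\eta$-Hessian is $I$.

Choose $r_1$ to be a sufficiently large power of $1/D$, and then $r_2$ to be a sufficiently large power of $r_1$. Let $t,\zeta$ be complex with norm at most $r_2$.

Divide the two blocks of the equation $\nabla_\eta\log J=0$ by $k$ and $d$. It becomes a fixed-point equation
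$$\eta=\zeta+O\big(D^C(\|t\|+\|\eta\|^2)\big),$$
whose right side is a contraction near zero. It has a solution $\eta^*$ that is holomorphic in $(t,\zeta)$, with $\|\eta^*\|\le D^Cr_2$.

On the region $\|\xi_1\|,\|\xi_2\|\le r_1$, Taylor's theorem gives
$$\log\frac{J(\eta^*+\mathrm i\xi)}{J(\eta^*)}=-\frac12\big(1+O(D^Cr_1)\big)\big(k\|\xi_1\|^2+d\|\xi_2\|^2\big).\tag{9}$$
Let $\mathcal V=\int e^{-(k\|\xi_1\|^2+d\|\xi_2\|^2)/2}d\xi$, so that $\mathcal V\ge d^{-N/2}$. The integral over this region equals $J(\eta^*)\,\mathcal V\,\mathcal A(t,\zeta)$, with $\mathcal A$ holomorphic. Since $ND^Cr_1$ is small and $kr_1^2\gg N$, we have $|\mathcal A-1|\le1/4$.

*(III) The remaining frequencies.* Now let $\zeta$ be real. If a symmetric matrix $\Xi$ has eigenvalues $\lambda_l$, and $h$ has coordinates $h_l$ in its eigenbasis, then
$$\big|\mathbb Ee^{\mathrm i(h^\top z+z^\top\Xi z)}\big|=\prod_l(1+4\lambda_l^2)^{-1/4}\exp\Big(-\frac{h_l^2}{2(1+4\lambda_l^2)}\Big).$$
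Also, $|\psi(t,\eta^*+\mathrm i\xi)-\psi(0,\mathrm i\xi)|\le D^Cr_2$ uniformly in $\xi$, and likewise for the other $\psi$ factor of $J$. There are two cases.

* If $\|\xi_2\|>r_1$, each $\psi$ factor has modulus at most $1-cr_1^2$ times its modulus at $\xi=0$.
* If $\|\xi_2\|\le r_1<\|\xi_1\|$, compare with the point $(0,\xi_2)$. Each of the first $k$ factors shrinks by $1-cr_1^2$, and the others are unchanged. By (9), $|J|$ at that comparison point is at most $|J(\eta^*)|$.

In both cases, with $k_0=s+2$,
$$|J(\eta^*+\mathrm i\xi)|\le|J(\eta^*)|\,(1-cr_1^2)^{k-2k_0}\,|2\psi(t,\eta^*+\mathrm i\xi)|^{2k_0}.$$

We bound the integral of the last factor. The function $\psi^{k_0}$ is the Fourier transform of a complex measure. This measure is dominated by $e^{D^C}$ times the law of $\sum_{i\le k_0}(S_1,S_2)(z_i)$ with independent $z_i\sim\mathcal N(0,2I_s)$.

That law has density at most $e^{D^C}$. To see this, note that the sample mean and the centered scatter matrix are independent, the first is Gaussian, and the second is Wishart with $s+1$ degrees of freedom. By Plancherel's theorem, $\int|\psi|^{2k_0}d\xi\le e^{D^C}$.

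Since $k$ exceeds a large power of $D\ge\log d$, the remaining frequencies contribute at most $e^{-\sqrt k}|J(\eta^*)|\mathcal V$.

*(IV) Taking derivatives.* By (8), for real $\zeta$,
$$\log\mathbb E_We^{\sum_at_af(x_a)}=F(t,\zeta)-F(0,\zeta)+O(e^{-\sqrt k}),\qquad F=\log J(\eta^*)+\log\mathcal A.$$
Because $\eta^*$ is stationary, the total $t$-derivative of $\log J(\eta^*)$ is $k\nabla_t\log\psi$. Hence $|F(t,\zeta)-F(0,\zeta)|\le k$ on the whole complex domain.

The vector $\zeta$ is a quadratic polynomial in $u$ with bounded coefficients and no constant term. Cauchy's estimates in $t$ and $u$ now prove the lemma, since $f$ and $g$ have the same cumulants of order $p\ge2$. ∎

### E.3 Bounding the Cumulants

**Proof of Lemma E.1.** *(I) Truncation.* Since $d\le k^A$, we have $B_m\ge k^{-Cp}$. Let $P_m$ be the series in Lemma E.2, truncated to $|\alpha|\le C_1p$.

We have $|u|\le k^{-1/3}$ except with probability $e^{-k^{1/4}}$. On this event, the omitted terms sum to at most
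$$kD^{Cp}\sum_{r>C_1p}(D^Ck^{-1/3})^r\le B_m/4,$$
if $C_1$ is a large constant.

Off this event, use Hölder's inequality. Both $\mathcal K_m$ and $P_m$ have $L^{2D+2}$ norm at most $k^{Cp}$, by the moment formula and the coefficient bounds. Altogether,
$$\|\mathcal K_m-P_m\|_q\le B_m\qquad(2\le q\le D+1).\tag{10}$$

*(II) A symmetry identity.* Let $\Pi_a^{\rm lo}$ be the orthogonal projection onto Hermite degree at most one in $x_a^\perp$. Consider the formal power series in $\tau$
$$F_W(x_a)=e^{\tau g(x_a)}\big/\,\mathbb E_We^{\tau g(x_a)}.$$
By rotational invariance, $\mathbb E_{x_a^\perp}F_W$ does not depend on $W$, so it equals $1$.

The vector $\mathbb E_{x_a^\perp}[F_Wx_a^\perp]$ lies in $\theta^\perp$ and is fixed by every orthogonal map that permutes $w_1,\dots,w_k$. The only such vector is zero. Therefore
$$\Pi_a^{\rm lo}F_W=1.\tag{11}$$
In particular, $\Pi_a^{\rm lo}g(x_a)=0$.

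*(III) The high-degree part.* For $m_a\ge2$, put $\Pi_a=I-\Pi_a^{\rm lo}$. For $m_a=1$, let $\Pi_a$ also remove all components of total degree below $j$ in $x_a$. These orthogonal projections commute. Write $\Pi=\prod_a\Pi_a$.

Consider a monomial $u^\alpha$ of $P_m$. Let it have degree $r_a$ in $x_a^\perp$ and degree $r_a'$ in $\theta^\top x_a$. Since $\|\rho_{ab}\|_q\le Cq/\sqrt d$ and $\|\nu_a\|_q\le\sqrt{q/k}$,
$$\|u^\alpha\|_2\le D^{Cp}\prod_ad^{-r_a/4}k^{-r'_a/2}.$$
The projection $\Pi$ kills this monomial unless $r_a\ge2$ for every $a$, and $r_a+r'_a\ge j$ whenever $m_a=1$.

For a surviving monomial and $m_a=1$, the factor of $a$ is at most
$$d^{-1/2}\min\{k,\sqrt d\}^{-(j-2)/2}=\beta_1.$$
For $m_a\ge2$ it is at most $d^{-1/2}\le\beta_{m_a}$, where we use $n_0\le dk^2$. There are at most $D^{Cp}$ monomials. Together with (10), this gives
$$\|\Pi\mathcal K_m\|_2\le D^{C_2p}B_m.\tag{12}$$

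If $m_a=1$, then $\mathcal K_m$ is linear in $g(x_a)$, so $\Pi_a\mathcal K_m=\mathcal K_m$. This proves the lemma when all $m_a=1$.

*(IV) Repeated samples.* We prove by induction on $p$ that, for all $m$ with $s\ge2$,
$$\|\mathcal K_m\|_2\le N_pB_m,\qquad N_p=p!\,p^{2C_1p}D^{C_3(p-1)},$$
where $C_3$ is a large constant. The case $p=2$ follows from (III).

Fix $a$ with $m_a\ge2$. Let $g_1,\dots,g_{p-m_a}$ be the other variables in the cumulant, and put
$$\Lambda(\tau,t)=\log\mathbb E_W\exp\Big(\tau g(x_a)+\sum_lt_lg_l\Big).$$
As formal power series,
$$e^{\Lambda(\tau,t)-\Lambda(\tau,0)-\Lambda(0,t)}=\frac{\mathbb E_W\big[F_W(x_a)\,e^{\sum_lt_lg_l}\big]}{\mathbb E_We^{\sum_lt_lg_l}}.$$
By (11), $\Pi_a^{\rm lo}$ maps the right side to $1$. Extracting the coefficient of $\tau^{m_a}\prod_lt_l$ gives
$$\Pi_a^{\rm lo}\mathcal K_m=-\Pi_a^{\rm lo}\sum_\pi\prod_{S\in\pi}\mathcal K_S.\tag{13}$$
Here $\pi$ ranges over partitions of the $p$ variables into $h\ge2$ blocks, each of which contains a copy of $g(x_a)$ and some $g_l$. We write $\mathcal K_S$ for the cumulant of block $S$, $B_S$ for its bound, and $p_S$ for its size.

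Every block involves at least two samples, so the induction hypothesis applies to it. Every block contains sample $a$, so (7) gives $\prod_SB_S\le B_m$.

Use Hölder's inequality with exponents $q_S=2p/p_S$. They satisfy $q_S\le D+1$ and $q_S-1\le(p/p_S)^2$. The polynomial $P_S$ has degree at most $2C_1p_S$ in the inputs. By (10) and Fact B.2,
$$\|\mathcal K_S\|_{q_S}\le3(p/p_S)^{2C_1p_S}N_{p_S}B_S.$$
Hence
$$\Big\|\prod_{S\in\pi}\mathcal K_S\Big\|_2\le3^h\,p^{2C_1p}D^{C_3(p-h)}B_m\prod_Sp_S!.$$

Summed over partitions with $h$ blocks, $\prod_Sp_S!$ is at most $p!\,p^{h-1}$. So (13) gives
$$\|\Pi_a^{\rm lo}\mathcal K_m\|_2\le N_pB_m\sum_{h\ge2}3^h\big(p/D^{C_3}\big)^{h-1}\le\frac{N_pB_m}{2p}.$$

Finally, by (12),
$$\|\mathcal K_m\|_2\le\|\Pi\mathcal K_m\|_2+\sum_a\|(I-\Pi_a)\mathcal K_m\|_2\le N_pB_m.$$
This closes the induction. Since $N_p\le D^{Cp}$, the lemma follows. ∎
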